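\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\uc}{\underline{c}}

\begin{document}

\title{The Sharp Integrability Exponent in Second-order Sufficient Conditions for Time-Optimal Parabolic Control with a Degenerate Mixed Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study free final time control of a semilinear parabolic equation in dimension $N\ge2$, with final constraints and a mixed constraint $a\le g(x,t,y,u)\le b$. The data are measurable in $x$ and of class $C^{2,1}$ in $(t,y,u)$, the final functionals have gradients in $L^\infty$ and $L^2$-bounded Hessians, and $g_u\ge c(x,t)>0$ with $1/c\in L^p$. We find all $p$ for which positivity of the second variation on the critical cone, together with a Legendre condition on the running cost, guarantees that a KKT point is locally optimal. They are $p>5/2$ for $N=2$, $p\ge 11/4$ for $N=3$, $p>3$ for $N=4$, and $p\ge(5N+4)/8$ for $N\ge5$. For all other $p$ we construct a KKT point with coercive second variation from which the cost decreases quadratically. In particular, a sufficiency theorem of Khanh, Kien and R\"osch, formulated for $1+N/2<p<N+2$, does not hold as stated.}

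\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain of class $C^2$, and let $Q_T=\Omega\times(0,T)$. We look for a time $T>0$, a control $u\in L^\infty(Q_T)$ and a state $y\in C(\overline Q_T)\cap W^{2,1}_2(Q_T)$ solving
\begin{align}
&J(T,y,u):=\psi_0(T,y(T))+\int_{Q_T}L(x,t,y,u)\,dxdt\to\inf,\\
(P)\qquad&y_t+Ay+\psi(x,t,y)=u\ \text{ in }Q_T,\quad y=0\ \text{ on }\partial\Omega\times(0,T),\quad y(0)=y_0,\\
&\psi_i(T,y(T))\le0,\quad i=1,\dots,m,\\
&a\le g(x,t,y,u)\le b\quad\text{a.e. in }Q_T.
\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, $y_0\in H^1_0(\Omega)\cap C(\overline\Omega)$ and $a<b$. The feasible set is denoted by $\Phi$.

Second-order sufficient conditions with free final time were given by Maurer and Oberle \cite{MO} for ordinary differential equations, and by Bonifacius, Pieper and Vexler \cite{BPV} for linear parabolic equations with control bounds. For mixed constraints the theory usually keeps $g_u$ away from zero; see \cite{MO}, R\"osch and Tr\"oltzsch \cite{RT}, and the recent paper of Khanh \cite{K}. Constraints without this property are studied in \cite{DO,BC}, but at first order and for ordinary differential equations.

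Khanh, Kien and R\"osch \cite{KKR} allow $g_u$ to degenerate in $(P)$. For $N=2,3$ and $1+N/2<p<N+2$ they assume only that
\begin{equation}\label{H5}
1/g_u(\cdot,\cdot,y,u)\in L^p(Q_T)\quad\text{for all }(T,y,u)\in\Phi .
\end{equation}
The multiplier $e$ of the mixed constraint may then be unbounded. Their Theorem 3.2 asserts quadratic growth at a KKT point whenever the second variation is positive on the critical cone and $L_{uu}+eg_{uu}\ge\Lambda>0$. In finite dimensions, sufficient conditions need no constraint qualification, so one might expect that \eqref{H5} can be weakened or dropped. We show that it must be strengthened, and we determine by how much.

Two short examples show first that the assertion fails for every finite $p$. They lead us to take $g$ monotone in $u$, with $g_u\ge c(x,t)$ and $1/c\in L^p$, and to impose the Legendre condition on $L_{uu}$ itself. Our main result concerns the class so obtained. For $C^{2,1}$ data, and final functionals with gradients in $L^\infty$ and $L^2$-bounded Hessians, the second-order conditions are sufficient for all problems of the class if and only if $p$ belongs to
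\begin{equation}\label{PN}
\mathcal P_2=(\tfrac52,\infty],\quad \mathcal P_3=[\tfrac{11}4,\infty],\quad \mathcal P_4=(3,\infty],\quad \mathcal P_N=[\tfrac{5N+4}8,\infty]\quad(N\ge5).
\end{equation}
In the dimensions of \cite{KKR} the threshold is thus $2+N/4$, which exceeds $1+N/2$. The counterexample uses the linear heat equation and a running cost that is strongly convex in $u$. It satisfies the Mangasarian--Fromovitz condition, and its second variation is coercive on all solutions of the linearized equation. When the final gradients are only in $L^2(\Omega)$, as in \cite{KKR}, we prove sufficiency for $p>11/4$ if $N=2$ and for $p\ge7/2$ if $N=3$. We do not know whether these last two exponents are optimal.

The exponents arise as follows. If the active constraint is solved for $u$, the solution has second derivatives of size up to $|g_{uu}|g_u^{-3}$. Glaeser's inequality \cite{G} for nonnegative functions lowers this to $g_u^{-5/2}$. It also forces a small value of $c$ to persist for a time of order $\sqrt c$. Sufficiency holds when these two facts make $c^{-5/2}$ a compact weight for $W^{2,1}_2$. Otherwise we place the degeneracy on a sequence of thin cylinders, whose size is suggested by the capacitary criteria for weighted inequalities \cite{M}.

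Section 2 contains estimates for the constraint and the parabolic facts that we use. The main results are stated in Section 3. Section 4 treats the problem on a fixed time interval, and the theorems are proved in Section 5.

\section{Related results}

We fix $(T_*,y_*,u_*)\in\Phi$ and put $Q=Q_{T_*}$. When $L,\psi,g$ or their derivatives appear without arguments, they are evaluated at $(x,t,y_*(x,t),u_*(x,t))$. Primes denote derivatives with respect to $(t,y,u)$. We write $L^\alpha(L^\beta)$ for $L^\alpha(0,T_*;L^\beta(\Omega))$. We use the following assumptions.

\begin{itemize}
\item[$(A1)$] The coefficients $a_{ij}=a_{ji}\in C^1(\overline\Omega)$ are uniformly elliptic.
\item[$(A2)$] The functions $L,\psi,g$ are measurable in $x$ and of class $C^2$ in $(t,y,u)\in\R^3$. On bounded sets they and their derivatives up to order two are bounded and Lipschitz, uniformly in $x$. Moreover $\psi_y\ge0$ everywhere.
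\item[$(G_p)$] For each $M>0$ there is a function $c_M>0$ with $1/c_M\in L^p(\Omega\times(-M,M))$ such that $g_u(x,t,y,u)\ge c_M(x,t)$ for a.a. $(x,t)\in\Omega\times(-M,M)$ and all $|y|,|u|\le M$.
\end{itemize}
Condition $(G_p)$ implies \eqref{H5}. A decreasing $g$ is covered by passing to $(-g,-b,-a)$. Since $(G_\infty)$ implies every $(G_p)$, we take $1\le p<\infty$ in the proofs.

\subsection{The mixed constraint}

Let $M=1+\max\{T_*,\|y_*\|_\infty,\|u_*\|_\infty\}$ and
\[
c(x,t)=\min\Big\{1,\min_{|y|,|u|\le M}g_u(x,t,y,u)\Big\},\qquad \uc(x)=\min_{0\le t\le T_*}c(x,t).
\]

\begin{lemma}\label{glaeser}
Assume $(A2)$ and $(G_p)$. For a.a. $x$, Glaeser's inequality
\begin{equation}\label{gl}
|\nabla_{(t,y,u)}g_u(x,\cdot)|\le C\sqrt{g_u(x,\cdot)}
\end{equation}
holds on $[-M,M]^3$. Moreover $1/c\in L^p(Q)$ and $1/\uc\in L^{p-1/2}(\Omega)$.
\end{lemma}
\begin{proof}
For a.a. $x$ we have $g_u(x,\cdot)\ge0$ on $\R^3$, by continuity. For $\xi\in[-M,M]^3$, a unit vector $\nu$ and $|s|\le1$, it follows that $0\le g_u(x,\xi)+s\,\partial_\nu g_u(x,\xi)+Cs^2$. Taking $|s|=\min\{1,\sqrt{g_u(x,\xi)}\}$, or $s\to0$ if $g_u(x,\xi)=0$, gives \eqref{gl}.

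Clearly $1/c\in L^p(Q)$. If $\uc(x)<1$, then $\uc(x)=g_u(x,t^0,y^0,u^0)$ for some $t^0\in[0,T_*]$ and $|y^0|,|u^0|\le M$. By \eqref{gl} and Taylor's formula,
\[
c(x,t)\le g_u(x,t,y^0,u^0)\le C\big(\uc(x)+(t-t^0)^2\big).
\]
Hence $\uc(x)^{1/2-p}\le C\int_0^{T_*}c(x,t)^{-p}dt$. It remains to integrate in $x$.
\end{proof}

For fixed $(x,t)\in Q$ and $(\eta,v)\in\R^2\times\R$ put
\[
G(\eta,v)=g(x,t+\eta_1,y_*+\eta_2,u_*+v)-g(x,t,y_*,u_*).
\]
The next lemma bounds the amount by which a feasible point can violate the linearized constraint.

\begin{lemma}\label{point}
Assume $(A2)$ and $(G_p)$. There is $C$ such that, for a.a. $(x,t)\in Q$, all $|\eta|,|v|\le1$ and $\sigma=\pm1$,
\[
\sigma G(\eta,v)\le0\quad\Longrightarrow\quad \sigma\,\frac{g'\cdot(\eta,v)}{g_u}\le C\,c^{-5/2}|\eta|^2 .
\]
\end{lemma}
\begin{proof}
Let $v_0=-(g_t\eta_1+g_y\eta_2)/g_u$. Then $|v_0|\le C|\eta|/g_u$, and we have to estimate $\sigma(v-v_0)$. Fix $\theta_0>0$ so small that $|\eta|\le\theta_0c^{3/2}$ implies both $|v_0|\le\sqrt c$ and $\partial_vG(\eta,\cdot)\ge c-C|\eta|\ge c/2$ on $[-1,1]$.

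Suppose that $|\eta|\le\theta_0c^{3/2}$. The linear part of $G$ vanishes at $(\eta,v_0)$. By \eqref{gl} and $|v_0|\le\sqrt{g_u}$,
\[
|G(\eta,v_0)|\le C\big(|\eta|^2+\sqrt{g_u}\,(|\eta||v_0|+v_0^2)+|v_0|^3\big)\le Cg_u^{-3/2}|\eta|^2\le Cc^{-3/2}|\eta|^2 .
\]
If $\sigma(v-v_0)>0$, then $0\ge\sigma G(\eta,v)\ge\sigma G(\eta,v_0)+\frac c2\sigma(v-v_0)$, and the claim follows.

Suppose that $|\eta|>\theta_0c^{3/2}$. From $\sigma G(0,v)\le C|\eta|$ and $\partial_vG(0,\cdot)\ge c$ we get $\sigma v\le C|\eta|/c$. Thus $\sigma(v-v_0)\le C|\eta|/c\le C\theta_0^{-1}c^{-5/2}|\eta|^2$.
\end{proof}

\subsection{Linear parabolic equations}

Let $X$ be the space of $z\in W^{2,1}_2(Q)$ that vanish at $t=0$ and on $\partial\Omega\times(0,T_*)$. We recall three groups of known facts, assuming $(A1)$.

\smallskip\noindent
(F1) The operator $\partial_t+A:X\to L^2(Q)$ is an isomorphism. The space $X$ embeds into $C([0,T_*];H^1_0(\Omega))$, and compactly into $L^2(Q)$. For every $r<\infty$ it embeds into
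\[
L^\infty(L^r)\ \ (N=2),\qquad L^4(L^\infty)\ \ (N=3),\qquad L^2(L^r)\ \ (N=4),\qquad L^2(L^{2N/(N-4)})\ \ (N\ge5).
\]
These are Sobolev embeddings, except for $N=3$, where one uses Agmon's inequality $\|z\|_\infty^2\le C\|z\|_{H^1}\|z\|_{H^2}$.

\smallskip\noindent
(F2) Let $1+N/2<s<\infty$ and $V_0,f\in L^s(Q)$. The equation $z_t+Az+V_0z=f$ has a unique solution in $X\cap W^{2,1}_s(Q)\subset C(\overline Q)$, and $\|z\|_\infty\le C\|f\|_s$ \cite[Theorem IV.9.1]{LSU}. For an initial value in $L^2(\Omega)$ it has a weak solution in $C([0,T_*];L^2(\Omega))\cap L^2(0,T_*;H^1_0(\Omega))$, which is bounded if the initial value is bounded \cite[Theorems III.4.2 and III.7.1]{LSU}.

\smallskip\noindent
(F3) The Dirichlet heat kernel $P_s(x,x')$ of $\Omega$ is positive. It is bounded above by $(4\pi s)^{-N/2}\exp(-|x-x'|^2/4s)$, and for $s\ge1$ by $C\exp(-s/C)$. If $\Omega'\subset\Omega$ is a closed ball, there are $\gamma,s_0>0$ such that
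\begin{equation}\label{lower}
P_s(x,x')\ge\gamma s^{-N/2}\quad\text{for }x,x'\in\Omega',\quad |x-x'|^2\le8s\le8s_0;
\end{equation}
see \cite{Ar}. By the upper bounds, the Green function $\mathcal G=\int_0^\infty P_s\,ds$ defines a bounded operator from $L^q(\Omega)$ to $L^\infty(\Omega)$ for $q>N/2$.

\section{Main results}

For the final functionals we use a locally uniform version of hypothesis $(H7)$ of \cite{KKR}.
\begin{itemize}
\item[$(A3)$] The functionals $\psi_0,\dots,\psi_m$ are of class $C^2$ in a neighborhood of $(T_*,y_*(T_*))$ in $\R\times C(\overline\Omega)$. In this neighborhood their first and second derivatives are uniformly bounded with respect to the norm of $\R\times L^2(\Omega)$.
\end{itemize}
Without arguments, $\psi_i$ and its derivatives are evaluated at $(T_*,y_*(T_*))$. The derivative with respect to the state is represented by a function $w_i\in L^2(\Omega)$.

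The \emph{increment} of $(T,y,u)\in\Phi$ is the vector $d=(\tau,z,v)\in\R\times X\times L^2(Q)$ given by
\[
T=(1+\tau)T_*,\qquad z(x,t)=y(x,(1+\tau)t)-y_*(x,t),\qquad v(x,t)=u(x,(1+\tau)t)-u_*(x,t).
\]
We put $\|d\|_\infty=|\tau|+\|z\|_\infty+\|v\|_\infty$.

\begin{definition}
The triple $(T_*,y_*,u_*)$ is locally optimal if, for some $\varepsilon>0$, it minimizes $J$ among the feasible triples with $\|d\|_\infty\le\varepsilon$.
\end{definition}
This is equivalent to \cite[Definition 3.1]{KKR}, because $y_*$ is uniformly continuous; see \cite[Propositions 4.1 and 4.2]{KKR}.

We call $(\mu,\varphi,e)\in\R^m_+\times L^1(Q)\times L^1(Q)$ a \emph{multiplier} if, with $\mu_0=1$ and $w=\sum_{i=0}^m\mu_iw_i$, the following KKT conditions hold.

\smallskip\noindent$(i)$ (adjoint equation) For all $z\in X$ with $z_t+Az\in L^\infty(Q)$,
\[
\int_Q\big(\varphi(z_t+Az+\psi_yz)+(L_y+eg_y)z\big)+\int_\Omega w\,z(T_*)=0 .
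\]
$(ii)$ (stationarity in $u$) $L_u-\varphi+eg_u=0$ a.e. in $Q$.

\smallskip\noindent$(iii)$ (stationarity in $T$) $T_*\sum_{i=0}^m\mu_i\psi_{iT}+\int_Q\big(L-\varphi\,\partial_ty_*+t(L_t+\varphi\psi_t+eg_t)\big)=0$.

\smallskip\noindent$(iv)$ (complementarity) $\mu_i\psi_i=0$ for $i\ge1$. Almost everywhere, $g=b$ where $e>0$ and $g=a$ where $e<0$.

\smallskip
These are the first-order conditions of \cite{KKR} in normal form, with the adjoint variable of time eliminated. For $d=(\tau,z,v)\in\R\times X\times L^2(Q)$ write
\[
\bd(x,t)=(\tau t,z(x,t),v(x,t)),\qquad \bar d=(\tau T_*,z(T_*)).
\]
The critical cone $\mathcal C'$ of \cite{KKR} consists of all $d$ such that
\begin{itemize}
\item[$(c_1)$] $\psi_0'\bar d+\int_Q(\tau L+L'\bd)\le0$;
\item[$(c_2)$] $z_t+Az+\psi'\bd-v-\tau\,\partial_ty_*=0$;
\item[$(c_3)$] $\psi_i'\bar d\le0$ for all $i\ge1$ with $\psi_i=0$;
\item[$(c_4)$] $g'\bd\le0$ a.e. on $\{g=b\}$ and $g'\bd\ge0$ a.e. on $\{g=a\}$.
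\end{itemize}
The second variation is $\cQ(d)=\cQ_0(d)+\int_Qe\,g''[\bd]^2$, where
\[
\cQ_0(d)=\sum_{i=0}^m\mu_i\psi_i''[\bar d]^2+\int_Q(L''+\varphi\psi'')[\bd]^2+2\tau\int_Q\big(L'\bd+\varphi(Az+\psi'\bd-v)\big).
\]
We consider three second-order conditions, in which $\Lambda$ and $\vartheta$ are positive constants:
\begin{align}
&\cQ(d)>0\quad\text{for all }d\in\mathcal C'\setminus\{0\},\label{SSC}\\
&L_{uu}+eg_{uu}\ge\Lambda\quad\text{a.e. in }Q,\label{LC0}\\
&L_{uu}\ge\Lambda\quad\text{a.e. on }\{|\varphi-L_u|\le\vartheta\}.\label{LC}
\end{align}
Conditions \eqref{SSC} and \eqref{LC0} are those of \cite[Theorem 3.2]{KKR}. Condition \eqref{LC} exempts the strongly active set, as in Dontchev, Hager, Poore and Yang \cite{DHPY}. If $1/g_u$ is bounded, then \eqref{LC0} and $(ii)$ imply \eqref{LC} with $\Lambda/2$ and a small $\vartheta$.

The following examples explain why we work with $(G_p)$ and \eqref{LC}. In both we take $A=-\Delta$, $\psi=0$, $y_0=0$, $\psi_0=(T-1)^2$, $m=1$, $\psi_1\equiv-1$, $[a,b]=[-1,0]$ and $(T_*,y_*,u_*)=(1,0,0)$. We fix $x_0\in\partial\Omega$ and put
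\[
\varrho(x)=\big(1+\log({\rm diam}\,\Omega/|x-x_0|)\big)^{-1},
\]
so that $1/\varrho\in L^p(\Omega)$ for every $p<\infty$. In both examples $L_u<0<g_u$ along the reference triple, and $(0,0,-L_u/g_u)$ is a multiplier. Conditions $(c_1)$, $(c_2)$ and $(c_4)$ force $v=z=0$. Hence $\cQ(d)=2\tau^2$ on $\mathcal C'$, and \eqref{SSC} holds.

\begin{example}\label{ex1}{\rm
Let $L=-\varrho u-\frac12u^2$ and $g=\varrho^2u+\varrho u^2+u^3$. Since $g_u\ge\frac23\varrho^2$ everywhere, $(G_p)$ holds for all $p<\infty$. We have $e=1/\varrho$ and $L_{uu}+eg_{uu}=1$. For small $\varepsilon$, the control $u=-3\varrho\,1_{\{\varrho<\varepsilon\}}$ with $T=1$ is feasible and has negative cost. So \eqref{LC0} cannot replace \eqref{LC}. This is a variant of an example of Dunn \cite{D}, with the bound $u\le0$ written in a nonlinear way.}
\end{example}

\begin{example}\label{ex2}{\rm
Let $L=\frac12u^2-u$ and $g=\varrho^3u-u^4$. Feasible values satisfy $u\le0$ or $u\ge\varrho$, and there $|g_u|\ge\varrho^3$. Thus \eqref{H5} holds for all $p<\infty$, and so do \eqref{LC0} and \eqref{LC}. The control $u=\varrho\,1_{\{\varrho<\varepsilon\}}$ with $T=1$ is feasible and has negative cost. So \eqref{H5} cannot replace $(G_p)$.}
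\end{example}

We can now state the main results. The sets $\mathcal P_N$ are defined in \eqref{PN}.

\begin{theorem}\label{T1}
Suppose that $(A1)$--$(A3)$ and $(G_p)$ hold, that $(\mu,\varphi,e)$ is a multiplier, and that one of the following is satisfied:
\begin{itemize}
\item[$(a)$] $w\in L^\infty(\Omega)$ and $p\in\mathcal P_N$;
\item[$(b)$] $N=2$ and $p>11/4$, or $N=3$ and $p\ge7/2$.
\end{itemize}
Then $\cQ$ is well defined on $\mathcal C'$. If \eqref{SSC} and \eqref{LC} hold, there are $\varepsilon,\kappa>0$ such that
\[
J(T,y,u)\ge J(T_*,y_*,u_*)+\kappa\Big((T-T_*)^2+\int_Q\big|u(x,Tt/T_*)-u_*(x,t)\big|^2dxdt\Big)
\]
for all $(T,y,u)\in\Phi$ with $\|d\|_\infty\le\varepsilon$.
\end{theorem}

\begin{theorem}\label{T2}
For every $N\ge2$ and every bounded $C^2$ domain $\Omega\subset\R^N$ there are a problem $(P)$ and a triple $(1,y_*,u_*)\in\Phi$ with the following properties.
\begin{itemize}
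\item[$(a)$] We have $A=-\Delta$, $\psi=0$, $L_{uu}\equiv1$ and $y_0\in W^{2-2/s,s}(\Omega)$ for $2\le s<\infty$. The final functionals do not depend on the state. Assumptions $(A1)$--$(A3)$ hold, and $(G_p)$ holds for every $p\in[1,\infty)\setminus\mathcal P_N$.
\item[$(b)$] The Mangasarian--Fromovitz condition holds: no final constraint is active, and some $d=(0,z,v)$ with $v\in L^\infty(Q)$ satisfies $(c_2)$ and $a<{\rm ess\,inf}\,(g+g'\bd)\le{\rm ess\,sup}\,(g+g'\bd)<b$.
\item[$(c)$] There is a multiplier for which $L_{uu}+eg_{uu}=1$ and $\cQ(d)\ge\frac12(\tau^2+\|v\|_2^2)$ for all $d$ satisfying $(c_2)$.
\item[$(d)$] There are $(1,y_k,u_k)\in\Phi$, converging uniformly to $(1,y_*,u_*)$, such that
\[
J(1,y_k,u_k)\le J(1,y_*,u_*)-\tfrac14\|u_k-u_*\|_2^2<J(1,y_*,u_*).
\]
\end{itemize}
\end{theorem}

\begin{remark}{\rm
Theorem \ref{T2} shows that no exponent can be added to Theorem \ref{T1}$(a)$. For $N=2$, $2<p\le5/2$, and for $N=3$, $5/2<p<11/4$, the problem satisfies all of the hypotheses $(H1)$--$(H7)$ of \cite{KKR}, which allow data that are only measurable in $x$. The gap in \cite{KKR} lies in the proof of Proposition 4.4. There the Taylor remainder of $\int_Qe\,g$ is treated as $o(\tau^2+\|v\|_2^2)$, which may be false when $e$ is unbounded.}
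\end{remark}

\section{Reduced problem}

Throughout this section we assume $(A1)$--$(A3)$ and $(G_p)$, and fix a multiplier satisfying $(a)$ or $(b)$ of Theorem \ref{T1}. In particular $p>1+N/2$. In terms of the increment, the cost and the state equation read
\begin{align*}
\widehat J(d)&=\psi_0\big((T_*,y_*(T_*))+\bar d\big)+(1+\tau)\int_QL(x,t+\tau t,y_*+z,u_*+v),\\
F(d)&:=\partial_t(y_*+z)+(1+\tau)\big(A(y_*+z)+\psi(x,t+\tau t,y_*+z)-u_*-v\big)=0 .
\end{align*}
The mixed constraint becomes $a\le g+G(\bd)\le b$. We introduce the weight
\[
W=(1+|\varphi|)\,c^{-5/2}.
\]

\begin{lemma}\label{weight}
We have $\varphi\in L^2(Q)$ and $W\in L^1(Q)$. The map $z\mapsto W^{1/2}z$ is compact from $X$ to $L^2(Q)$.
\end{lemma}
\begin{proof}
By $(i)$ and (F2), $|\int_Q\varphi f|\le C\|f\|_p$ for all bounded $f$. Hence $\varphi\in L^{p'}(Q)$, and $(i)$ extends to all $z\in X\cap W^{2,1}_p(Q)$. Eliminating $e$ by $(ii)$ gives
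\[
\int_Q\varphi(z_t+Az+V_0z)=\int_Qf_0z-\int_\Omega wz(T_*),\qquad V_0=\psi_y+\frac{g_y}{g_u},\quad f_0=\frac{g_yL_u}{g_u}-L_y .
\]
Here $V_0,f_0\in L^p(Q)$. By the first part of (F2), this identity has at most one solution $\varphi\in L^{p'}(Q)$. So $\varphi$ is the weak solution of $-\varphi_t+A\varphi+V_0\varphi=f_0$, $\varphi(T_*)=-w$. It belongs to $L^2(0,T_*;H_0^1(\Omega))$, and it is bounded in case $(a)$.

We now apply Lemma \ref{glaeser} and H\"older's inequality. In case $(a)$:
\begin{itemize}
\item If $N=2$, then $W\in L^{2p/5}(Q)$, and $2p/5>1$.
\item If $N=3$, then $c^{-11/8}\in L^2(Q)$ and $\uc^{-9/8}\in L^2(\Omega)$. Hence $W\le Cc^{-11/8}\uc^{-9/8}\in L^2(L^1)$.
\item If $N\ge4$, then $W\le C\uc^{-5/2}\in L^{(2p-1)/5}(\Omega)$. The exponent exceeds $1$ and is at least $N/4$.
\end{itemize}
In case $(b)$:
\begin{itemize}
\item If $N=2$, then $c^{-11/8}\in L^2(Q)$, $\uc^{-9/8}\in L^s(\Omega)$ for some $s>2$, and $\varphi\in L^2(L^r)$ for all $r<\infty$. Hence $W\in L^1(L^\beta)$ for some $\beta>1$.
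\item If $N=3$, then $\uc^{-5/2}\in L^{6/5}(\Omega)$ and $\varphi\in L^2(L^6)$. Hence $W\in L^2(L^1)$.
\end{itemize}
In each case (F1) provides exponents with $W\in L^\alpha(L^\beta)$ and $X\hookrightarrow L^{2\alpha'}(L^{2\beta'})$. Also $W1_{\{W>n\}}\to0$ in $L^\alpha(L^\beta)$ by dominated convergence; for $N\ge4$, where $\alpha=\infty$, we use that the majorant does not depend on $t$. Therefore $z\mapsto W^{1/2}z$ is the norm limit of the compact maps $z\mapsto W^{1/2}1_{\{W\le n\}}z$.
\end{proof}

By $(ii)$ we have $|e|\le C(1+|\varphi|)/g_u\le CW$. So $(i)$ extends by density to all $z\in X$. Together with $(ii)$ and $(iii)$ it gives
\begin{equation}\label{stat}
\sum_{i=0}^m\mu_i\psi_i'\bar d+\int_Q\Big(\tau L+L'\bd+\varphi\big(z_t+Az+\psi'\bd-v-\tau\partial_ty_*\big)\Big)=-\int_Qe\,g'\bd
\end{equation}
for all $d\in\R\times X\times L^2(Q)$. If $d\in\mathcal C'$, the left side is nonpositive and $e\,g'\bd\le0$ a.e. Thus $g'\bd=0$ a.e. on $\{e\ne0\}$, where consequently $|v|\le C(|\tau|+|z|)/g_u$. By \eqref{gl},
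\[
|e\,g''[\bd]^2|\le CW(\tau^2+z^2)\in L^1(Q).
\]
The form $\cQ_0$ is bounded on $\R\times X\times L^2(Q)$ by Lemma \ref{weight}. Hence $\cQ$ is well defined on $\mathcal C'$.

\begin{lemma}\label{expand}
Let $d_n=(\tau_n,z_n,v_n)\ne0$ be increments of feasible triples with $\|d_n\|_\infty\to0$, and let $\rho_n=(\tau_n^2+\|v_n\|_2^2)^{1/2}$. Along a subsequence, $d_n/\rho_n$ converges weakly in $\R\times X\times L^2(Q)$ to a vector $d$ satisfying $(c_2)$--$(c_4)$. Along this subsequence $(\widehat J(d_n)-\widehat J(0))/\rho_n$ tends to the left side of $(c_1)$, and
\begin{equation}\label{taylor}
\widehat J(d_n)-\widehat J(0)\ge-\int_Qe\,g'\bd_n+\tfrac12\cQ_0(d_n)+o(\rho_n^2).
\end{equation}
\end{lemma}
\begin{proof}
From $F(d_n)=F(0)=0$ we obtain
\[
|\partial_tz_n+(1+\tau_n)Az_n|\le C(|\tau_n|+|z_n|+|v_n|)+|\tau_n||\partial_ty_*|.
\]
Gronwall's inequality and (F1) give $\|z_n\|_X\le C\rho_n$ for large $n$. In particular $\rho_n>0$, and a weak limit $d$ exists. The vectors $\bar d_n/\rho_n$ are bounded in $\R\times H^1_0(\Omega)$, so they converge strongly to $\bar d$ in $\R\times L^2(\Omega)$.

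The first-order Taylor remainders of $L,\psi,g$ are $O(|\bd_n|^2)$ pointwise, hence $o(\rho_n)$ in $L^2(Q)$. Those of the $\psi_i$ are $O(\rho_n^2)$ by $(A3)$. Dividing by $\rho_n$ and passing to the weak limit gives $(c_2)$--$(c_4)$ and the limit of the difference quotients.

Put $\mathcal L_0(d)=\widehat J(d)+\sum_{i\ge1}\mu_i\psi_i((T_*,y_*(T_*))+\bar d)+\int_Q\varphi F(d)$. By feasibility and $(iv)$,
\[
\widehat J(d_n)-\widehat J(0)\ge\mathcal L_0(d_n)-\mathcal L_0(0).
\]
The linear part of $\mathcal L_0$ is given by \eqref{stat}, and its quadratic part is $\frac12\cQ_0$. The remainder of the integral terms is at most
\[
C\|d_n\|_\infty\int_Q\big((1+|\varphi|)(\tau_n^2+z_n^2)+v_n^2\big)=o(\rho_n^2).
\]
The remainder of $\psi_i$ is $\frac12\rho_n^2\mathcal B_n[\bar d_n/\rho_n]^2$, where $\mathcal B_n$ is the difference between the Hessian at an intermediate point and $\psi_i''$. The forms $\mathcal B_n$ are uniformly bounded on $\R\times L^2(\Omega)$, and they tend to zero on the dense subspace $\R\times C(\overline\Omega)$. Since $\bar d_n/\rho_n$ converges strongly, this remainder is also $o(\rho_n^2)$.
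\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{T1}}

We use the customary argument by contradiction, as in \cite{KKR}. We do not expand $\int_Qe\,g$. Instead we treat the first term on the right of \eqref{taylor} as a curvature term, in the spirit of Christof and Wachsmuth \cite{CW}.

If the conclusion fails, there are increments $d_n\ne0$ with $\|d_n\|_\infty\to0$ and $\widehat J(d_n)-\widehat J(0)<\rho_n^2/n$. Put $\hat d_n=d_n/\rho_n=(\hat\tau_n,\hat z_n,\hat v_n)$. By Lemma \ref{expand} we may assume that $\hat d_n\rightharpoonup d=(\tau,z,v)\in\mathcal C'$ and that
\begin{equation}\label{basic}
\int_Qs_n+\tfrac12\cQ_0(\hat d_n)\le o(1),\qquad s_n:=-\rho_n^{-2}\,e\,g'\bd_n .
\end{equation}
By Lemma \ref{weight}, $W^{1/2}\hat z_n\to W^{1/2}z$ in $L^2(Q)$. Passing to a subsequence, we have $\hat z_n\to z$ a.e. and $W(\hat\tau_n^2+\hat z_n^2)\le f$ for a fixed $f\in L^1(Q)$.

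\medskip\noindent{\bf Step 1.} Convergence of the controls where $e\neq0$.

By $(iv)$ and feasibility, $e\,G(\bd_n)\le0$. Lemma \ref{point} with $\sigma={\rm sign}\,e$, together with $eg_u=\varphi-L_u$, yields
\begin{equation}\label{minor}
s_n\ge-CW(\hat\tau_n^2+\hat z_n^2)\ge-Cf .
\end{equation}
As $\cQ_0(\hat d_n)$ is bounded, \eqref{basic} and \eqref{minor} show that $s_n$ is bounded in $L^1(Q)$. With $q_n=(g_t\hat\tau_nt+g_y\hat z_n)/g_u$, this says that
\begin{equation}\label{L1}
\int_Q|\varphi-L_u|\,|\hat v_n+q_n|\le C\rho_n .
\end{equation}
Since $g_u^{-2}\le W$, the functions $q_n$ converge to some $q_\infty$, both a.e. and in $L^2(Q)$. By \eqref{L1}, along a subsequence $\hat v_n\to-q_\infty$ a.e. on $\{e\ne0\}$. This limit must agree there with the weak limit $v$.

On $E=\{|\varphi-L_u|>\vartheta\}$, estimate \eqref{L1} also gives
\[
\Big|\int_E\hat v_n(\hat v_n+q_n)\Big|\le\frac{\|v_n\|_\infty}{\rho_n}\cdot\frac{C\rho_n}{\vartheta}\to0 .
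\]
Hence $\int_E\hat v_n^2\to-\int_Evq_\infty=\int_Ev^2$, and $\hat v_n\to v$ strongly in $L^2(E)$.

\medskip\noindent{\bf Step 2.} Passing to the limit.

On $\{e\ne0\}$ we have $\bd_n/\rho_n\to\bd$ a.e. Therefore
\[
s_n\ge\rho_n^{-2}e\,\big(G(\bd_n)-g'\bd_n\big)\to\tfrac12e\,g''[\bd]^2\quad\text{a.e. in }Q.
\]
By \eqref{minor} and Fatou's lemma, $\liminf\int_Qs_n\ge\frac12\int_Qe\,g''[\bd]^2$.

Apart from $\int_QL_{uu}\hat v_n^2$, every term of $\cQ_0(\hat d_n)$ contains a strongly convergent factor. Thus
\[
\cQ_0(\hat d_n)=\cQ_0(d)+\int_QL_{uu}(\hat v_n-v)^2+o(1).
\]
We use Step 1 on $E$ and \eqref{LC} on $Q\setminus E$. Then \eqref{basic} gives
\[
\cQ(d)+\Lambda\limsup_{n\to\infty}\|\hat v_n-v\|_2^2\le0 .
\]
By \eqref{SSC}, $d=0$, and so $\hat v_n\to0$ in $L^2(Q)$. This contradicts $\hat\tau_n^2+\|\hat v_n\|_2^2=1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

Here $T_*=1$. For functions on $\Omega\times\R$ define
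\[
Sf(t)=\int_0^\infty P_sf(t-s)\,ds,\qquad S^*f(t)=\int_0^\infty P_sf(t+s)\,ds,
\]
where $P_s$ acts in $x$. These operators are positive, adjoint to each other, and commute with translations in time. The kernel of $SS^*$ is $\frac12\int_{|t-t'|}^\infty P_s(x,x')\,ds$. Functions on $Q$ are extended by zero, so that $S$ inverts $\partial_t-\Delta:X\to L^2(Q)$.

Fix a closed ball $\Omega'\subset\Omega$. Given an open ball $U\subset\Omega'$ with center $x_0$, a number $R>1$ and a small $h>0$, let $B=B(x_0,r)$ be the ball of volume
\begin{equation}\label{vol}
|B|=R\cdot\begin{cases}h^4/\log(1/h),&N=2,\\ h^{9/2},&N=3,\\ h^5/\log(1/h),&N=4,\\ h^{5N/4},&N\ge5.\end{cases}
\end{equation}
Note that $r=o(h)$ and $|B|=o(h^4)$ as $h\to0$. Put
\[
V_B(x,t)=\frac{1_B(x)}{h^2+(t-\frac12)^2},\qquad Z=B\times(\tfrac12-h,\tfrac12+h).
\]
The first estimate of the next lemma will make the data smooth in time. The second will produce the descent.

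\begin{lemma}\label{block}
There are $R$ and $C_0$, independent of $U$, such that for all sufficiently small $h$
\[
\|SS^*V_B\|_\infty\le C_0h^3,\qquad \int_0^1\!\!\int_{U\setminus B}(S^*1_Z)^2\ge256\,h^6|B| .
\]
\end{lemma}
\begin{proof}
By (F3), the kernel of $SS^*$ is at most $C\log(2+|t-t'|^{-1})$ if $N=2$, and at most $C|t-t'|^{-1/2}$ if $N=3$. Splitting the time integral at $|t-t'|=h$, we bound $SS^*V_B$ by $C|B|h^{-1}\log(1/h)$ and $C|B|h^{-3/2}$, respectively. If $N\ge4$, then
\[
h^2SS^*V_B\le\int_0^\infty sP_s1_B\,ds\le C\int_0^1s\min\{1,r^Ns^{-N/2}\}\,ds+Cr^N .
\]
This is at most $Cr^4\log(1/r)$ for $N=4$, and at most $Cr^4$ for $N\ge5$. In all cases \eqref{vol} gives the first estimate, with $C_0$ depending on $R$.

For the second estimate, let $I$ denote the integral, and let $\gamma$ stand for positive constants independent of $R$, $U$ and $h$. If $N\le3$, take $s=\frac12-t\in(2h,\sqrt h)$ and $r<|x-x_0|<\sqrt s$. By \eqref{lower}, $S^*1_Z(x,t)\ge\gamma h|B|s^{-N/2}$. Hence
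\[
I\ge\gamma h^2|B|^2\int_{2h}^{\sqrt h}s^{-N/2}ds\ge\gamma R\,h^6|B| .
\]
If $N\ge4$, take $t\in(\frac12-h,\frac12)$ and $\ell=|x-x_0|\in(r,\sqrt h)$. Using \eqref{lower} for $s\in(\ell^2/2,\ell^2)$, we find $S^*1_Z(x,t)\ge\gamma|B|\ell^{2-N}$. Hence
\[
I\ge\gamma h|B|^2\int_r^{\sqrt h}\ell^{3-N}d\ell\ge\gamma R^{4/N}h^6|B| .
\]
It remains to fix $R$ large.
\end{proof}

\noindent{\bf Step 1.} The degeneracy.

Let $q=\max\{2,9N/16\}$. Then $q>N/2$, and $|B|h^{-2q}\to0$ as $h\to0$. Take disjoint open balls $U_k\subset\Omega'$, $k\ge1$, and let $\frac12U_k$ be the concentric balls of half the radius. By (F3) there is $M_k<\infty$ which bounds $P_s(x,x')$ and $\mathcal G(x,x')$ for all $s>0$, $x\in\Omega\setminus U_k$ and $x'\in\frac12U_k$.

Let $\varepsilon>0$ be small. Choose $h_k\le\exp(-2^k)$, with associated $B_k$, $Z_k$ and $V_k=V_{B_k}$, so small that Lemma \ref{block} applies in $U_k$, that $B_k\subset\frac12U_k$, and that
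\begin{equation}\label{choice}
h_k^{-2}|B_k|^{1/q}\le\varepsilon2^{-k},\qquad \pi M_k|B_k|h_k^{-4}\le\varepsilon2^{-k}.
\end{equation}
Put $\omega=\bigcup_kB_k$ and $V=\sum_kV_k$. By \eqref{vol},
\begin{equation}\label{Lp}
\int_{\Omega\times\R}V^p=C_p\sum_k|B_k|h_k^{1-2p}<\infty\quad\text{for all }p\in[1,\infty)\setminus\mathcal P_N .
\end{equation}
Indeed, each term is bounded by $R$ times a fixed positive power of $h_k$, except at the endpoints for $N=2,4$, where it equals $R/\log(1/h_k)\le R2^{-k}$.

The function $V$ is majorized by $\sum_kh_k^{-2}1_{B_k}$, whose norm in $L^q(\Omega)$ is at most $\varepsilon$. From (F3), (F1) and the embedding $H^2(\Omega)\hookrightarrow L^{2q/(q-2)}(\Omega)$ we get, for small $\varepsilon$,
\begin{equation}\label{small}
\|SV\|_\infty+\|S^*V\|_\infty\le C\varepsilon\le\tfrac14,\qquad \|V\,Sv\|_{L^2(Q)}\le\tfrac12\|v\|_{L^2(Q)}\quad\text{for }v\in L^2(Q).
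\end{equation}
Since $\|V_k\|_{L^1}=\pi|B_k|/h_k$, the second condition in \eqref{choice} gives
\begin{equation}\label{far}
\max\{S^*V_k,\ SS^*V_k\}\le\varepsilon2^{-k}h_k^3\quad\text{on }(\Omega\setminus U_k)\times\R .
\end{equation}

\medskip\noindent{\bf Step 2.} The multiplier and the reference state.

Consider the Banach space of Borel functions $\chi$ on $\omega\times\R$ that are of class $C^3$ in $t$ and have finite norm
\[
\|\chi\|=\max_{0\le j\le3}\ \sup_k\ h_k^j\sup_{B_k\times\R}|\partial_t^j\chi| .
\]
Since $|\partial_t^jV_k|\le Ch_k^{-j}V_k$, Leibniz' rule gives
\begin{equation}\label{der}
|\partial_t^j(V_k\chi)|\le C\|\chi\|h_k^{-j}V_k,\qquad 0\le j\le3 .
\end{equation}
On $B_i\times\R$ we use \eqref{small} for $k=i$ and \eqref{far} for $k\ne i$, and obtain
\[
\sum_k|\partial_t^jS^*(V_k\chi)|\le C\|\chi\|\big(C\varepsilon h_i^{-j}+\varepsilon\big).
\]
The series converges uniformly there. Thus $\chi\mapsto S^*(V\chi)$ is a positive operator on this space, of norm at most $C\varepsilon$, where $C$ does not depend on $\varepsilon$. We fix $\varepsilon$ so that this norm is less than one.

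Take $\theta\in C_c^\infty(0,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[\frac14,\frac34]$. The Neumann series gives a solution of
\[
\chi=\theta+S^*(V\chi)\quad\text{on }\omega\times\R .
\]
It vanishes for $t\ge1$, and $\theta\le\chi\le2$ by \eqref{small}. On $\Omega\times\R$ define
\[
e=V\chi,\qquad\varphi=S^*e,\qquad Y=S(1_{\Omega\setminus\omega}\,\varphi),
\]
with $e=0$ outside $\omega\times\R$. Then $e\in L^2(Q)$ and $0\le\varphi\le\frac12$. Each $x$ lies in at most one $U_k$. So \eqref{der}, \eqref{far} and Lemma \ref{block} show that $Y$ is of class $C^3$ in $t$, with
\begin{equation}\label{Y}
|\partial_t^jY|\le C\|\chi\|\sum_kh_k^{-3}SS^*V_k\le C\|\chi\|(C_0+\varepsilon),\qquad0\le j\le3 .
\end{equation}
Let $y_*$ and $u_*$ be the restrictions of $Y$ and $1_{\Omega\setminus\omega}\varphi$ to $Q$, and let $y_0=Y(\cdot,0)$. The function $Y$ solves the heat equation with a bounded source, so it belongs to $W^{2,1}_s(Q)$ for all $s<\infty$. This gives the regularity of $y_0$ stated in $(a)$.

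\medskip\noindent{\bf Step 3.} The problem and its optimality conditions.

Let $A=-\Delta$, $\psi=0$, $[a,b]=[-2,0]$, $m=1$, $\psi_1\equiv-1$, and
\[
\psi_0=\alpha T+K(T-1)^2,\qquad L=\tfrac12\big(u-\theta(t)1_\omega(x)\big)^2,
\]
\[
g(x,t,y,u)=\begin{cases}\big(h_k^2+(t-\frac12)^2\big)u+u^3-y+Y(x,t),&x\in B_k,\\ u-1,&x\notin\omega .\end{cases}
\]
The constants $\alpha$ and $K$ are chosen below. Assumption $(A2)$ follows from \eqref{Y}. Since $0<1/g_u\le1+V$ for all values of $(y,u)$, condition $(G_p)$ follows from \eqref{Lp}. This proves $(a)$.

Along $(1,y_*,u_*)$ we have $g=0$ for $x\in\omega$ and $-1\le g\le-\frac12$ for $x\notin\omega$. So the triple is feasible, and $(iv)$ holds with $\mu=0$. Condition $(i)$ follows from $\varphi=S^*e$ and $eg_y=-e$, because $e=0$ for $t\ge1$. Condition $(ii)$ reads $-\theta-\varphi+\chi=0$ for $x\in\omega$ and $u_*-\varphi=0$ for $x\notin\omega$. Both hold by construction. We choose $\alpha$ so that $(iii)$ holds.

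Along the reference triple $g_{uu}=g_{yu}=g_{yy}=0$. Since $e\in L^2(Q)$, it follows that
\[
\cQ(d)=2K\tau^2+\|v\|_2^2+\tau\,l(d),
\]
where $l$ is a bounded linear functional on $\R\times X\times L^2(Q)$ that does not depend on $K$. Under $(c_2)$ we have $\|z\|_X\le C(|\tau|+\|v\|_2)$. A large $K$ therefore gives $(c)$.

For $(b)$, take $v=\frac14(1_{\Omega\setminus\omega}-\kappa1_\omega)$ on $Q$ with a small $\kappa>0$, and $d=(0,Sv,v)$. Let $z^0=S1_{(\Omega\setminus\omega)\times(0,1)}\ge0$. As $S1_Q\le t$ on $Q$, we have for $x\in\omega$
\[
4\,g'\bd\le-\kappa\big((t-\tfrac12)^2-t\big)-z^0 .
\]
For $t\le\frac18$ the right side is at most $-\kappa/64$. On $\Omega'\times[\frac18,1]$ the function $z^0$ has a positive minimum, so the right side is uniformly negative there for small $\kappa$. Finally, $g+g'\bd\ge-1$ everywhere, and $g+g'\bd\le-\frac14$ for $x\notin\omega$. This proves $(b)$.

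\medskip\noindent{\bf Step 4.} Feasible triples of lower cost.

Put
\[
\phi_k=1_{(\Omega\setminus\omega)\times(0,1)}S^*1_{Z_k},\qquad I_k=\|\phi_k\|_2^2,\qquad\lambda_k=\frac1{16h_k^2}.
\]
By Lemma \ref{block}, $I_k\ge256h_k^6|B_k|$. By (F3) and \eqref{choice}, $\|\lambda_k\phi_k\|_\infty\le Ch_k^{-2}|B_k|^{1/q}\to0$.

For $x\in\omega$ and $z\in\R$, let $\Theta(x,t,z)$ be the real root $v$ of $v/V(x,t)+v^3=z$. For $x\notin\omega$ put $\Theta=0$. Then $\Theta$ is nondecreasing in $z$ with Lipschitz constant $V(x,t)$, and $|\Theta|\le|z|^{1/3}$. By \eqref{small}, the map
\[
z\mapsto S\big(\Theta(\cdot,\cdot,z)-\lambda_k\phi_k\big)
\]
is a contraction on the set of nonpositive functions in $L^\infty(Q)$. Let $z_k$ be its fixed point, and let $v_k=\Theta(\cdot,\cdot,z_k)-\lambda_k\phi_k\le0$. Then $z_k=Sv_k$ and $\|z_k\|_\infty\le2\|\lambda_k\phi_k\|_\infty$. Hence $z_k$ and $v_k$ tend to zero uniformly.

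Put $y_k=y_*+z_k$ and $u_k=u_*+v_k$. For $x\in\omega$ we have $g(x,t,y_k,u_k)=0$ by the definition of $\Theta$. Elsewhere the constraint remains inactive for large $k$. So $(1,y_k,u_k)\in\Phi$ for large $k$. From $|v_k|\le V|Sv_k|+\lambda_k\phi_k$ and \eqref{small} we obtain
\begin{equation}\label{cost}
\|v_k\|_2^2\le4\lambda_k^2I_k=\frac{I_k}{64h_k^4}.
\end{equation}
By $(i)$ and $(ii)$, $\int_QL_uv_k=\int_Qe(z_k-g_uv_k)=\int_Qe\,v_k^3$. Consequently
\begin{equation}\label{diff}
J(1,y_k,u_k)-J(1,y_*,u_*)=\tfrac12\|v_k\|_2^2-\int_Qe|v_k|^3 .
\end{equation}
On $Z_k$ we have $e\ge V\ge1/(2h_k^2)$ and
\[
|z_k|\le2h_k^2|v_k|+|v_k|^3\le2|v_k|^3+2h_k^3 .
\]
Moreover $|z_k|\ge\lambda_kS\phi_k$, so that $\int_{Z_k}|z_k|\ge\lambda_k\int_Q\phi_k\,S^*1_{Z_k}=\lambda_kI_k$. Since $|Z_k|=2h_k|B_k|$, these estimates give
\[
\int_Qe|v_k|^3\ge\frac{\lambda_kI_k}{4h_k^2}-h_k^2|B_k|\ge\frac{I_k}{64h_k^4}-\frac{I_k}{256h_k^4}\ge\tfrac34\|v_k\|_2^2,
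\]
where the last inequality is \eqref{cost}. As $v_k\ne0$, assertion $(d)$ follows from \eqref{diff}. \hfill$\Box$

\end{document}
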